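\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Ideal-Path Approximation for\\
Logistic Gradient Descent at Large Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When logistic gradient descent (GD) on separable data starts from a
parameter of large scale $R$, it first removes negative margins and then
increases the smallest margin. Xiao and Jia (2026) proved that the
normalized trajectory converges uniformly to a two-stage \emph{ideal path}.
Apart from the initialization error, their rate is $R^{-1/2}$ for every step
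size and $\log(2+R)/R$ for small enough step sizes. We prove both bounds from
two short lemmas. The difference between GD and the ideal path moves along
finitely many fixed directions, and its motion along a direction is
exponentially slow once it has a large component there. One Lyapunov function
shows that every such curve grows at most logarithmically. This covers both
stages, and the perceptron convergence argument covers the transition. The
proof also gives more: the logarithmic rate holds for every step size, with a
constant that depends only on the weighted data. An example with two samples
shows that the rate is optimal.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A logistic classifier trained for a long time on separable data has a large
parameter vector \citep{soudry2018}. If this vector is the starting point for
a second task, GD may travel a long way before its limiting direction becomes
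visible. \citet{xiao2026} describe this part of training. They start GD at
$Ru_0+e_R$, divide the iterates by $R$, and change the clock once all margins
are nonnegative. Their main theorem says that the resulting curve stays close
to an \emph{ideal path} made of two subgradient flows.

Their proof, the only earlier one we know, takes nine lemmas and relies on a
decomposition of the ideal path into finitely many segments. In the second
stage, it shows that GD reaches a region of small loss, compares GD with a
smooth auxiliary flow, and compares that flow with each segment. In the first
stage, it has one argument for each of the two rates. Both logarithmic
estimates shift each segment by an offset constructed from an exposed face of
a polytope. The first-stage one also needs the GD map to be nonexpansive,
which restricts the step size.

We work directly with the unnormalized difference $D$ between the two paths.
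Subtracting their velocities shows that, in either stage,
\begin{equation}
\dot D=\sum_{\xi\in\Xi}\lambda_\xi\,\xi,
\qquad 0\le\lambda_\xi\le\exp\bigl(A-\xi^\top D\bigr),
\label{eq:structure}
\end{equation}
for a constant $A$ and a fixed finite family of vectors $\Xi$. This relation
alone forces $\|D\|$ to grow at most logarithmically in time. We therefore
never need to know where the ideal path turns, or even that it is piecewise
linear.

\subsection{Contributions}

The ideal path, the two-stage clock, and the original convergence theorem are
due to \citet{xiao2026}. This paper adds three things.
\begin{itemize}
\item We prove their theorem, with both rates, from two elementary lemmas.
There is no decomposition into segments, auxiliary flow, descent inequality,
or analysis of faces. The only result we quote is the classical existence
theorem for subgradient flows, which serves to define the ideal path (see
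Section~\ref{sec:sketch} and Appendix~\ref{app:proof}).

\item The same proof removes the step-size condition from the logarithmic
rate. The bound is uniform in $u_0$, and its dependence on the step size and
the time horizon is explicit (see Section~\ref{sec:uniform}).

\item We show that the logarithm cannot be removed for any step size (see
Section~\ref{sec:uniform} and Appendix~\ref{app:example}).
\end{itemize}

\subsection{Related Work}

Three lines of research bear on the argument: logistic GD on separable data,
perturbations of polyhedral subgradient flows, and boundedness of the
perceptron.

\paragraph{Logistic GD on separable data.}
\citet{soudry2018} show that the $k$th iterate is $\log k$ times the
maximum-margin vector, up to a residual that can be of order $\log\log k$ on
degenerate data. Our lower bound uses the same kind of degeneracy.
\citet{ji2019} and \citet{wu2024} apply the perceptron argument of
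\citet{novikoff1962} to logistic GD, the latter with large steps.
Lemma~\ref{lem:outside} is another instance of that argument. It takes the
place of the entry and small-loss lemmas of \citet{xiao2026}, from whom we
keep the plan of bounding the gap between the two entry times.

\paragraph{Perturbed polyhedral flows.}
\citet{sharifnassab2020} prove that the subgradient flow of a convex function
with finitely many linear pieces is displaced by at most a constant times the
cumulative perturbation, uniformly in time. \citet{sharifnassab2019} extend
this to discrete steps and to velocities taken from nearby points. These are
the closest general results to our estimate within one stage. They do not
treat logistic weights or a change of clock, and we do not use them.

\paragraph{Perceptron cycling and the Graf partition.}
The perceptron cycling theorem \citep{minsky1969,block1970} states that a
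sequence $x_{k+1}=x_k+\xi_k$ is bounded if the $\xi_k$ come from a finite set
and $\xi_k^\top x_k\le0$. Lemma~\ref{lem:growth} is a continuous-time version
with exponential tails. \citet{amaldi2005} prove quantitative cycling
theorems using intersections of cylinders, and \citet{harks2026} does so
using polytopes cut at depths that depend on dimension. The sublevel sets of
our Lyapunov function are also intersections of cylinders. Its formula, a
maximum over subspaces, is borrowed from the Graf partition in $N$-body
scattering \citep{graf1990,derezinski1997}; see
\citet[Definition~3.4]{fleischer2018}. We claim neither the boundedness
principle nor this formula as new. Our observation is that the GD error
satisfies~\eqref{eq:structure} in both stages, and that the formula yields the
required bound in a few lines.

\section{Construction of the Ideal Path}
\label{sec:ideal}

This section recalls the definitions of \citet{xiao2026}, in their notation.

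\subsection{Logistic GD at Large Initialization}

The data are signed features $z_1,\ldots,z_n\in\mathbb R^d$ and weights
$p_i>0$ that sum to one. They are strictly separable, so we may fix a unit
vector $a$ and $\gamma>0$ with $a^\top z_i\ge\gamma$ for all $i$. Put
$M=\max_i\|z_i\|$ and $p_*=\min_ip_i$. Given $R>0$ and
$u_0,e_R\in\mathbb R^d$, GD on the weighted logistic loss with step size
$\eta>0$ is
\[
w_0=Ru_0+e_R,\qquad
w_{k+1}=w_k+\eta\sum_ip_i\,q(z_i^\top w_k)\,z_i,\qquad
q(m)=\frac1{1+e^m}.
\]
The numbers $z_i^\top x$ are the margins of $x$. With $[s]_+=\max\{s,0\}$,
define
\[
Q(x)=\sum_ip_i\,q(z_i^\top x),\qquad
H(x)=\sum_ip_i[-z_i^\top x]_+,\qquad
b(x)=\min_iz_i^\top x,
\]
and let $C=\{x:b(x)\ge0\}$ be the closed cone of nonnegative margins.

\subsection{The Two Stages}

Both stages are defined through the following fact
\citep[Theorem~3.1]{brezis1973}. If $f:\mathbb R^d\to\mathbb R$ is convex,
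then from each initial point there is a unique Lipschitz curve
$x:[0,\infty)\to\mathbb R^d$ with $\dot x\in-\partial f(x)$ almost
everywhere, and its right derivative is the minimum-norm element of
$-\partial f(x)$.

\paragraph{Stage 1: negative-margin correction.}
Let $y$ be this curve for $f=H$ and $y(0)=u_0$. The admissible velocities at
a point $x$ are
\begin{equation}
\sum_ip_i\theta_iz_i,\qquad 0\le\theta_i\le1,\qquad
\theta_i=1\text{ if }z_i^\top x<0,\qquad
\theta_i=0\text{ if }z_i^\top x>0.
\label{eq:rule-one}
\end{equation}
The time $\tau_*=\inf\{\tau\ge0:y(\tau)\in C\}$ is finite by
Lemma~\ref{lem:outside}. Put $E=y(\tau_*)\in C$.

\paragraph{Stage 2: minimum-margin growth.}
Let $x_E$ be the curve for $f=-b$ and $x_E(0)=E$. The admissible velocities
at $x$ are now
\begin{equation}
\sum_j\beta_jz_j,\qquad \beta_j\ge0,\qquad\sum_j\beta_j=1,\qquad
\beta_j=0\text{ if }z_j^\top x>b(x).
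\label{eq:rule-two}
\end{equation}
The ideal path runs through the two stages in turn:
\begin{equation}
P(r)=\begin{cases}y(r),&0\le r\le\tau_*,\\
x_E(r-\tau_*),&r>\tau_*.\end{cases}
\label{eq:ideal}
\end{equation}

\section{Convergence Results}

\subsection{Uniform Convergence for Every Step Size}
\label{sec:uniform}

Let $\kappa_R=\min\{k\ge0:w_k\in C\}$, which is also finite by
Lemma~\ref{lem:outside}. The normalized GD path $P_R$ is the linear
interpolation of the nodes
\begin{equation}
P_R(r_k)=\frac{w_k}R,\qquad r_0=0,\qquad
r_{k+1}-r_k=\begin{cases}\eta/R,&k<\kappa_R,\\
\eta Q(w_k)/R,&k\ge\kappa_R.\end{cases}
\label{eq:actual}
\end{equation}
Its speed is at most $M$. If the times $r_k$ were bounded, the iterates would
thus be bounded, and the increments $r_{k+1}-r_k$ would have a positive lower
bound. This is impossible, so $P_R$ is defined on all of $[0,\infty)$.

\begin{theorem}[Logarithmic approximation of the complete path]
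\label{thm:main}
There is a constant $K$, depending only on the features and weights, such
that for all $\eta>0$, $R>0$, and $u_0,e_R\in\mathbb R^d$, the paths
\eqref{eq:ideal} and~\eqref{eq:actual} satisfy
\begin{equation}
\|P_R(r)-P(r)\|\le K\,\frac{\|e_R\|+\eta+\log(2+Rr)}R
\qquad\text{for every }r\ge0.
\label{eq:main}
\end{equation}
\end{theorem}

For $R\ge2$ and $r\le T$ we have $1\le\log(2+R)\le\sqrt R$ and
$2+Rr\le(2+R)(1+T)$. This gives the following corollary.

\begin{corollary}[Convergence on a fixed window]
\label{cor:window}
Let $T>0$ and $C_T=K(1+\eta+\log(1+T))$. For every $\eta>0$ and $R\ge2$,
\[
\sup_{0\le r\le T}\|P_R(r)-P(r)\|
\le C_T\left(\frac{\|e_R\|}R+\frac{\log(2+R)}R\right)
\le C_T\left(\frac{\|e_R\|}R+\frac1{\sqrt R}\right).
\]
\end{corollary}

These are the two bounds of \citet[Theorem~2]{xiao2026}. There they are
stated for $\|e_R\|=o(R)$ and all sufficiently large $R$, with a constant that
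may depend on $u_0$, and the logarithmic bound requires
$\eta\,\lambda_{\max}(\sum_ip_iz_iz_i^\top)\le8$. The next result shows that
the logarithm in~\eqref{eq:main} has the right order in both $R$ and $r$.

\begin{proposition}[Optimality of the rate]
\label{prop:lower}
Let $z_1=(1,0)$, $z_2=(1,1)$, $p_1=p_2=1/2$, $u_0=(1,0)$, and $e_R=0$. For all
$\eta>0$, $R>0$, and $r\ge0$,
\[
\|P_R(r)-P(r)\|\ge\frac{\log(1+Rr/2)}R.
\]
\end{proposition}

\subsection{Proof Sketch}
\label{sec:sketch}

Undo the normalization, and let $D(t)$ be the error at time $t=Rr$. Suppose
first that both paths are in Stage~1. GD can give sample $i$ more weight than
the ideal path does only if the ideal margin of $i$ is nonnegative. The GD
margin is then at least $z_i^\top D$, so the excess weight is
$O(e^{-z_i^\top D})$. A deficit of weight is symmetric. This
is~\eqref{eq:structure} with the directions $\pm z_i$. In Stage~2, the ideal
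path uses sample $j$ only if its margin is smallest. The weight that GD moves
from $j$ to $i$ is then $O(e^{-(z_i-z_j)^\top D})$, which
is~\eqref{eq:structure} with the directions $z_i-z_j$.

Differentiating $\|D\|^2$ in~\eqref{eq:structure} gives only growth of order
$\sqrt t$. The loss comes from directions with $\xi^\top D$ positive but
moderate. We replace the norm by a maximum of padded distances to the
subspaces spanned by the directions. For a given threshold $\rho$, this
function is within $O(\rho)$ of the norm, and no direction with
$\xi^\top D\le\rho$ increases it. All other directions have coefficients
below $e^{A-\rho}$, so a threshold of order $\log t$ suffices.

When one path enters $C$, the other has $H\le M\|D\|$. The perceptron argument
makes it enter within a further time $O(1+\eta+\|D\|)$, and the error changes
by the same order in the meantime. The complete proof is in
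Appendix~\ref{app:proof}.

\section{Conclusion}

Logistic GD follows the ideal path for the same reason in both stages: the
error moves in finitely many directions, each of which is exponentially damped
as the error grows along it. This gives the optimal rate $\log(2+R)/R$ for
every step size. We have not optimized the constant $K$. The value produced by
the proof depends on the distances from the directions to the subspaces that
they span, and it can be exponential in the dimension.

\appendix

\section{Proof of Path Convergence}
\label{app:proof}

Set $c=1+\eta M^2$ and $K_0=8/(\gamma p_*)^2$. During the GD step from $w_k$
to $w_{k+1}$, write $m_i=z_i^\top w_k$ and $q_i=q(m_i)$. The step has length
at most $\eta M$, so
\begin{equation}
|z_i^\top x-m_i|\le\eta M^2\le c
\qquad\text{for all }x\text{ on the segment }[w_k,w_{k+1}].
\label{eq:lag}
\end{equation}
We also use the inequalities $q(m)\le e^{-m}$, $1-q(m)\le e^m$, and
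$mq(m)\le1$, and the fact that $H$ is $M$-Lipschitz and vanishes on $C$.
Velocity coefficients enter only through pointwise inequalities, so they need
not be chosen measurably.

\subsection{Bounds on Entry Times and Negative Margins}

\begin{lemma}[Time spent outside $C$]
\label{lem:outside}
Let $s,\ell\ge0$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] The curve $x$ solves $\dot x\in-\partial H(x)$, and $x(t)\notin C$
for $s<t<s+\ell$.
\item[(b)] The curve $x$ interpolates GD linearly with $x(\eta k)=w_k$, and
$w_{\lfloor t/\eta\rfloor}\notin C$ for $s<t<s+\ell$.
\end{itemize}
Then
\begin{equation}
\ell\le K_0\bigl(c+H(x(s))\bigr).
\label{eq:outside}
\end{equation}
In particular, $\tau_*$ and $\kappa_R$ are finite. Moreover,
\begin{equation}
z_i^\top w_k\ge-2K_0M^2c\qquad\text{for all }i\text{ and all }k\ge\kappa_R.
\label{eq:floor}
\end{equation}
\end{lemma}

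\begin{proof}
At almost every time in $(s,s+\ell)$,
\[
\dot x=\sum_ip_i\theta_iz_i,\qquad 0\le\theta_i\le1,\qquad
\max_i\theta_i\ge\tfrac12,\qquad\theta_i\,z_i^\top x\le c.
\]
In case~(a) this follows from~\eqref{eq:rule-one}. In case~(b) take
$\theta_i=q_i$: some $m_i$ is negative, and
$q_iz_i^\top x\le q_im_i+\eta M^2\le c$ for every $i$ by~\eqref{eq:lag}. Thus
$h=x-x(s)$ satisfies $a^\top\dot h\ge\gamma p_*/2$ and
$h^\top\dot h\le c+H(x(s))$. Integrating both inequalities gives
\[
(\gamma p_*\ell/2)^2\le\|h(s+\ell)\|^2\le2\ell\bigl(c+H(x(s))\bigr),
\]
which proves~\eqref{eq:outside}.

For~\eqref{eq:floor}, we may assume $w_k\notin C$. Let $j<k$ be the last index
with $w_j\in C$. Then $H(w_{j+1})\le\eta M^2\le c$, and case~(b) holds with
$s=\eta(j+1)$ and $\ell=\eta(k-j)$. Hence $\eta(k-j)\le2K_0c$. The margins are
nonnegative at $w_j$, and each of the $k-j$ steps to $w_k$ lowers them by at
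most $\eta M^2$.
\end{proof}

\subsection{Growth under Exponentially Damped Directions}

\begin{lemma}[Logarithmic growth]
\label{lem:growth}
For each finite family $\Xi$ of vectors in $\mathbb R^d$, with repetitions
allowed, there is a constant $K_\Xi$ with the following property. Let
$A\ge0$, and let $D:[0,\ell]\to\mathbb R^d$ be Lipschitz. Suppose that for
almost every $t$ there are coefficients $\lambda_\xi$ with
\[
\dot D(t)=\sum_{\xi\in\Xi}\lambda_\xi\,\xi,
\qquad0\le\lambda_\xi\le\exp\bigl(A-\xi^\top D(t)\bigr).
\]
Then $\|D(\ell)\|\le\|D(0)\|+K_\Xi\bigl(A+\log(2+\ell)\bigr)$.
\end{lemma}

\begin{proof}
Let $S$ range over the finitely many subspaces spanned by subfamilies of
$\Xi$, including $\{0\}$. Let $\pi_S$ be the orthogonal projection onto
$S^\perp$. Choose $B>1$, depending only on $\Xi$, so that
\begin{equation}
\|\pi_S\xi\|\sqrt{B^2-1}>1+\|\xi\|
\qquad\text{for all }S\text{ and all }\xi\in\Xi\text{ with }\xi\notin S.
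\label{eq:choice}
\end{equation}
Put $\rho=A+\log(2+\ell)$ and $\rho_S=\rho B^{\dim S}$, and define
\[
V_S(x)=\sqrt{\|\pi_Sx\|^2+\rho_S^2},\qquad V(x)=\max_SV_S(x).
\]
Each $V_S$ is smooth, $V$ is $1$-Lipschitz, and
$\|x\|\le V(x)\le\|x\|+\rho B^d$. We claim that for every $\xi\in\Xi$,
\begin{equation}
V_S(x)=V(x)\ \text{ and }\ \xi^\top x\le\rho
\quad\Longrightarrow\quad\xi^\top\pi_Sx\le0.
\label{eq:sign}
\end{equation}

If $\xi\in S$, then $\xi^\top\pi_Sx=0$. Suppose $\xi\notin S$. The inequality
$V_S(x)\ge\|x\|$ gives $\|x-\pi_Sx\|\le\rho_S$, and therefore
\begin{equation}
\xi^\top\pi_Sx\le\rho+\|\xi\|\rho_S\le(1+\|\xi\|)\rho_S.
\label{eq:upper}
\end{equation}
The subspace $S'=S+\mathbb R\xi$ is the orthogonal sum of $S$ and
$\mathbb R\pi_S\xi$. The inequality $V_S(x)\ge V_{S'}(x)$ thus reads
\[
\frac{(\xi^\top\pi_Sx)^2}{\|\pi_S\xi\|^2}
=\|\pi_Sx\|^2-\|\pi_{S'}x\|^2\ge(B^2-1)\rho_S^2.
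\]
By~\eqref{eq:choice}, $|\xi^\top\pi_Sx|>(1+\|\xi\|)\rho_S$. Together
with~\eqref{eq:upper}, this forces $\xi^\top\pi_Sx<0$ and
proves~\eqref{eq:sign}.

At almost every $t\in(0,\ell)$, the hypothesis holds and the Lipschitz
function $V\circ D$ is differentiable. Fix such a $t$, and take $S$ with
$V_S(D(t))=V(D(t))$. The nonnegative function $V\circ D-V_S\circ D$ vanishes at
$t$, so its derivative there is zero. Hence
\[
\frac d{dt}V(D)
=\sum_{\xi\in\Xi}\lambda_\xi\frac{\xi^\top\pi_SD}{V_S(D)}
\le\sum_{\xi:\ \xi^\top D>\rho}\lambda_\xi\|\xi\|
\le\frac1{2+\ell}\sum_{\xi\in\Xi}\|\xi\|.
\]
The first inequality uses~\eqref{eq:sign} and $\|\pi_SD\|\le V_S(D)$, and the
second uses $e^{A-\rho}=1/(2+\ell)$. Integration gives
$\|D(\ell)\|\le\|D(0)\|+\rho B^d+\sum_\xi\|\xi\|$. Since $\rho>1/2$, we may
take $K_\Xi=B^d+2\sum_\xi\|\xi\|$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

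\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
W(t)=RP_R(t/R),\qquad X(t)=RP(t/R),\qquad D=W-X.
\]
Both $W$ and $X$ are $M$-Lipschitz, and $D(0)=e_R$. The
rules~\eqref{eq:rule-one} and~\eqref{eq:rule-two} are unchanged when $x$ is
multiplied by $R$. So $X$ obeys the first before time $R\tau_*$ and the second
afterwards. By~\eqref{eq:actual}, on the step from $w_k$,
\[
\dot W=\sum_ip_iq_iz_i\quad(t<\eta\kappa_R),\qquad
\dot W=\sum_i\alpha_iz_i,\quad\alpha_i=\frac{p_iq_i}{Q(w_k)}
\quad(t>\eta\kappa_R).
\]
Let $t_-\le t_+$ be the two entry times $\eta\kappa_R$ and $R\tau_*$ in
increasing order. Let $K_1$ and $K_2$ be the constants of
Lemma~\ref{lem:growth} for the families $(\pm z_i)_i$ and $(z_i-z_j)_{i,j}$.

\medskip\noindent\textbf{Both paths in Stage 1.}
For almost every $t<t_-$, with $\theta_i$ as in~\eqref{eq:rule-one} at $X(t)$,
\[
\dot D=\sum_ip_i[q_i-\theta_i]_+\,z_i+\sum_ip_i[\theta_i-q_i]_+\,(-z_i).
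\]
If $q_i>\theta_i$, then $\theta_i<1$, so $z_i^\top X\ge0$. By~\eqref{eq:lag},
\[
q_i-\theta_i\le q_i\le e^{-m_i}\le e^{c-z_i^\top W}\le e^{c-z_i^\top D}.
\]
If $q_i<\theta_i$, then $\theta_i>0$, so $z_i^\top X\le0$ and
\[
\theta_i-q_i\le1-q_i\le e^{m_i}\le e^{c+z_i^\top W}\le e^{c+z_i^\top D}.
\]
Lemma~\ref{lem:growth} therefore applies with $A=c$ and gives
\begin{equation}
\|D(t)\|\le\|e_R\|+K_1\bigl(c+\log(2+t)\bigr)\qquad(0\le t\le t_-).
\label{eq:first}
\end{equation}

\medskip\noindent\textbf{The transition.}
At time $t_-$, the path that enters first lies in $C$, so the other has
$H\le M\|D(t_-)\|$. On $(t_-,t_+)$, that other path satisfies case~(a) or~(b)
of Lemma~\ref{lem:outside}. Thus $t_+-t_-\le K_0(c+M\|D(t_-)\|)$. Since $D$ is
$2M$-Lipschitz,
\begin{equation}
\|D(t)\|\le(1+2K_0M^2)\|D(t_-)\|+2K_0Mc\qquad(t_-\le t\le t_+).
\label{eq:middle}
\end{equation}

\medskip\noindent\textbf{Both paths in Stage 2.}
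For almost every $t>t_+$, take $\beta_j$ as in~\eqref{eq:rule-two} at $X(t)$.
Both $\alpha$ and $\beta$ are probability vectors, so
\[
\dot D=\sum_{i,j}\alpha_i\beta_j\,(z_i-z_j).
\]
If $\beta_j>0$, then $(z_i-z_j)^\top X\ge0$, and~\eqref{eq:lag} gives
$m_i-m_j\ge(z_i-z_j)^\top D-2c$. Using $Q(w_k)\ge p_*q_j$ and then the lower
bound~\eqref{eq:floor} on $m_j$, we obtain
\[
\alpha_i\beta_j\le\frac{q_i}{p_*q_j}
\le\frac{1+e^{-m_j}}{p_*}\,e^{-(m_i-m_j)}
\le\exp\bigl(A_2-(z_i-z_j)^\top D\bigr),
\]
where $A_2=\log(2/p_*)+2K_0M^2c+2c$. Lemma~\ref{lem:growth}, applied on
$[t_+,t]$, gives
\begin{equation}
\|D(t)\|\le\|D(t_+)\|+K_2\bigl(A_2+\log(2+t)\bigr)\qquad(t\ge t_+).
\label{eq:second}
\end{equation}

\medskip\noindent\textbf{Connecting the estimates.}
Applying \eqref{eq:first}--\eqref{eq:second} in order up to any time $t\ge0$
yields
\[
\|D(t)\|\le(1+2K_0M^2)\Bigl(\|e_R\|+K_1\bigl(c+\log(2+t)\bigr)\Bigr)
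+2K_0Mc+K_2\bigl(A_2+\log(2+t)\bigr).
\]
The constants $K_0,K_1,K_2$ depend only on the features and weights, and $c$
and $A_2$ are at most such a constant times $1+\eta$. Since
$1\le2\log(2+t)$, it follows that
$\|D(t)\|\le K(\|e_R\|+\eta+\log(2+t))$. Setting $t=Rr$ and dividing by $R$
proves~\eqref{eq:main}.
\end{proof}

\section{An Analytic Example}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\tau_*=0$ and $\kappa_R=0$. The two margins are equal along the curve
$r\mapsto(1+r,0)$, and its velocity $z_1$ satisfies~\eqref{eq:rule-two}. Hence
$P(r)=(1+r,0)$.

Let $h(t)$ be the second coordinate of $RP_R(t/R)$. It starts at zero and
increases. On the step from $w_k$, the difference $m_2-m_1$ is the second
coordinate of $w_k$, so $0\le m_2-m_1\le h(t)$. Therefore
\[
\frac{q_1}{q_2}=\frac{1+e^{m_2}}{1+e^{m_1}}\le e^{h(t)},
\qquad
\dot h(t)=\frac{q_2}{q_1+q_2}\ge\frac1{1+e^{h(t)}}\ge\frac{e^{-h(t)}}2.
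\]
Integration gives $e^{h(t)}\ge1+t/2$. The claim follows from
$\|P_R(r)-P(r)\|\ge h(Rr)/R$.
\end{proof}

\end{document}
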